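# Entropic Causal Inference: A Short Proof of Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference orients a pair of categorical variables by choosing the direction that needs less unobserved randomness. Compton, Kocaoglu, Greenewald and Katz [2] justified this rule for variables with $n$ states. They showed that if the true noise has constant entropy and the cause is sufficiently spread out, then for almost all mechanisms the reverse direction needs $(1-o(1))\log\log n$ bits. We give a short, self-contained proof of their theorem. It uses one double count and the fact that entropy is at least min-entropy. The resulting bound is explicit for every $n\ge 2$ and is optimal up to an additive constant. With one more step, the argument also covers the weaker hypotheses introduced later in [3].

## 1 Introduction

The joint distribution of two variables does not tell us which one is the cause. Any distribution can be generated as $Y=f(X,E)$ with $E$ independent of $X$, and also as $X=g(Y,\tilde E)$ with $\tilde E$ independent of $Y$. Entropic causal inference [5] prefers the explanation that uses less randomness. To justify this, one must show that a small $H(E)$ usually forces a large $H(\tilde E)$.

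The noiseless case shows why it should. Let $X$ be uniform on $n$ states and let $Y=f(X)$. If some value $y$ has $k$ preimages, then generating $X$ from $Y=y$ takes $\log k$ bits. A random map on $n$ states typically has a value with about $\log n/\log\log n$ preimages, so the reverse model needs about $\log\log n$ bits.

With noise and a non-uniform cause, the conditional distribution $p(X|y)$ is no longer uniform. The proof in [2] finds a nearly uniform piece inside it, bounds the entropy of that piece, and shows that the piece carries almost all of the mass. We observe that it is enough for no single state to dominate $p(X|y)$. This reduces the theorem to finding a suitable value with many preimages, which we do by counting. Our contributions are as follows.

- We prove the main theorem of [2] in full, with explicit constants and failure probability at most $2/\sqrt n$. The proof uses no concentration inequality and no external result beyond the basic properties of entropy.
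- We prove the maximum-load estimate that the theorem needs by a direct switching argument.
- We extend the proof to the hypotheses of [3], where it improves the stated bound $\Omega(\log\log n)$ to $(1-o(1))\log\log n$.

**Notation:** We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For a fixed mechanism $f$, the letter $p$ denotes probabilities in the structural causal model (SCM). The symbol $\Pr$ refers to the random choice of a map. We condition only on states of positive probability. *With high probability* means with probability tending to 1 as $n\to\infty$.

## 2 Related Work

Kocaoglu et al. [5] introduced the framework. They proved identifiability when noise is measured by support size, and conjectured it for Shannon entropy.

The authors of [2] proved a variant of that conjecture, and their proof is the closest to ours. We keep three of their ideas:

- bounding $H(\tilde E)$ by a single conditional entropy $H(X|Y=y)$;
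- viewing $f$, at the likeliest state of $E$, as throwing balls into bins;
- discarding at most half of the bins, with a threshold of $2/n$, before these balls are thrown.

Their proof then finds a crowded bin using Hoeffding's inequality and the maximum-load theorem of Raab and Steger [9]. It bounds the entropy of that bin using a restriction lemma, an inequality of Cicalese, Gargano and Vaccaro [1] for nearly uniform distributions, and an estimate of the mass lost by restricting. Our proof uses none of these five ingredients.

The follow-up [3] weakens the hypotheses through a finer analysis. It selects a plateau of states with comparable probabilities, and uses a threshold to split the remaining mass into helpful and hurtful parts. Section 4 borrows the plateau and the idea of a threshold.

Our tools are standard in kind. The bound on $H(\tilde E)$ through the largest conditional probability is a weak form of the known majorization bound for minimum entropy couplings (see [6]). Lower bounds on the maximum load are usually proved by second moments [9] or Poisson approximation [7]. Ours is an instance of the switching method [4], and resembles the encoding proof of the corresponding *upper* bound in [8]. We have not seen the lower bound proved this way, although the argument may be folklore.

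## 3 Identifiability with Entropic Causality

Let $X$ cause $Y$, with no confounding. As in [2], a constant fraction of the states of $X$ must have probability of order $1/n$.

**Assumption 1** ($(\rho,d)$-uniformity [2])**.** There is a set $S\subseteq[n]$ of at least $dn$ states on which
$$\frac{1}{\sqrt\rho\, n}\le p(x)\le\frac{\sqrt\rho}{n}.$$
Here $\rho\ge1$ and $0<d\le1$.

**Theorem 1** (Entropic identifiability)**.** *Let $n\ge2$. Let $X\in[n]$ satisfy Assumption 1, and let $E\in[m]$ be independent of $X$ with $H(E)=c$. Draw $f:[n]\times[m]\to[n]$ uniformly at random and set $Y=f(X,E)$. With probability at least $1-2/\sqrt n$, every representation $X=g(Y,\tilde E)$ with $\tilde E$ independent of $Y$ satisfies*
$$H(\tilde E)\ \ge\ \max_y H(X|Y=y)\ \ge\ \log\log n-\log\log\frac{2\log n}{d}-c-\log(8\rho).\tag{1}$$
*In particular, $H(\tilde E)\ge(1-o(1))\log\log n$ when $\rho,d,c$ are constants. On the same event, for all $0<r<q$ with $n\ge\max\{4,e^{(4/d)^{1/r}}\}$,*
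$$H(\tilde E)\ \ge\ \Big(1-\frac{1+r}{1+q}\Big)\Big(0.5\log\log n-\log(1+r)-c-\log(16\rho)\Big).\tag{2}$$

The last two assertions are Theorem 1 of [2]. Our threshold on $n$ is no larger than the threshold $\nu(r,q,\rho,c,d)$ given there. The number $m$ of noise states is unrestricted.

**Proof Sketch of Theorem 1.** Appendices A and B give the complete proof.

1. For every $y$, we have $H(\tilde E)\ge\log\big(p(y)/\max_x p(x,y)\big)$.
2. The denominator is $O(1/n)$ for at least half of the values $y$. These values can be chosen without looking at $f$ on $S$.
3. One of them receives $k=\Omega(\log n/\log\log n)$ states of $S$ at the likeliest state of $E$. Its numerator is therefore $\Omega(k/n)$.

**Conditional Entropy Criterion:** Given $X=x$, the variable $Y$ is a function of $E$, so $H(Y|X=x)\le c$. Comparing this with (1) recovers the conditional entropy test of [2] and allows the noise entropy to grow.

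**Corollary 1.** *In Theorem 1, fix $\rho,d$ and $\varepsilon>0$, and let $H(E)\le(\frac12-\varepsilon)\log\log n$. Then with high probability,*
$$H(\tilde E)\ge\max_yH(X|Y=y)>H(E)\ge\max_xH(Y|X=x).$$

## 4 Entropic Causality with a Low-Entropy Cause

For constant $\rho$ and $d$, Assumption 1 forces $H(X)=\Omega(\log n)$. To learn larger graphs, the authors of [3] introduced a weaker condition that permits $H(X)=O(1)$. Our argument adapts to it, with a more careful second step.

**Theorem 2** (Identifiability with a low-entropy cause)**.** *Fix $b,d>0$. In the SCM of Theorem 1, replace Assumption 1 by the condition that at least $dn$ states of $X$ have probability at least $b/(n\log n)$. For sufficiently large $n$, with probability at least $1-3/\sqrt n$, every representation $X=g(Y,\tilde E)$ with $\tilde E$ independent of $Y$ satisfies*
$$H(\tilde E)\ \ge\ \log\log n-\log\log\log n-c-\log(1+c)-O(1).$$
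*The threshold on $n$ and the $O(1)$ term depend only on $b$ and $d$.*

For $c=o(\log\log n)$, which is the setting of [3], the bound is $(1-o(1))\log\log n$. The proof is in Appendix C and is not needed for Theorem 1.

## 5 Discussion

Replacing entropy by min-entropy might seem wasteful, but (1) is sharp up to an additive constant. Take $X$ uniform and $E$ constant, and put $K=\lceil3\log n/\log\log n\rceil$. By a union bound, every value has at most $K$ preimages, except with probability at most $n/K!=o(1)$. Each $p(X|y)$ then majorizes the uniform distribution on $[K]$.

Li [6, Theorem 8] shows that any distribution majorizing the law of a variable $V$ is the law of a function of $(V,G)$, where $G$ is an independent geometric variable with parameter $1/2$. Taking $V$ uniform on $[K]$ and $\tilde E=(V,G)$ gives a reverse model with
$$H(\tilde E)=\log K+2=\log\log n-\log\log\log n+O(1).$$

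Like the proof in [2], ours uses only the likeliest state of $E$ to make $p(y)$ large. This is the source of the term $-c$ in (1). The argument therefore does not reach the regime $H(E)=\Theta(\log n)$ of the original conjecture [5].

## 6 Conclusion

The identifiability theorem follows from finding one value $y$ whose probability is much larger than every joint probability $p(x,y)$. A double count produces such a value. This gives an elementary proof of the theorem of [2], with a bound that is sharp up to an additive constant.

# Supplementary Material

## A Proof of Theorem 1

**Step 1. Bounding $H(\tilde E)$ by a ratio:** Every discrete variable $Z$ satisfies $H(Z)\ge\log(1/\max_zp(z))$, because $H(Z)$ is an average of the numbers $\log(1/p(z))$. In particular, $E$ has a state $e_1$ of probability at least $2^{-c}$.

Conditioning on $Y=y$ leaves the law of $\tilde E$ unchanged and makes $X$ a function of $\tilde E$. Hence
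$$H(\tilde E)\ \ge\ H(X|Y=y)\ \ge\ \log\frac{p(y)}{\max_xp(x,y)}.\tag{3}$$

**Step 2. Making the denominator small:** Reveal the rows $f(x,\cdot)$ for $x\notin S$. They determine $p(x,y)$ for these $x$, and so they determine the set
$$U=\{y\in[n]:\ p(x,y)\le2/n\ \text{ for all }x\notin S\}.$$
Each $y\notin U$ has $p(y)>2/n$, so $|U|\ge n/2$. For $x\in S$ we always have $p(x,y)\le p(x)\le\sqrt\rho/n$. Therefore, whatever the other rows are,
$$\max_xp(x,y)\le\frac{2\sqrt\rho}{n}\qquad\text{for all }y\in U.\tag{4}$$

**Step 3. Making the numerator large:** We use the following lemma, proved in Appendix B.

**Lemma 1.** *Let $S$ be a set of $s\ge1$ elements, let $U\subseteq[n]$ be nonempty, and let $k\ge1$ be an integer. For a uniformly random map $h:S\to[n]$,*
$$\Pr\big[\,|h^{-1}(y)|<k\text{ for all }y\in U\,\big]\ \le\ \frac1{|U|}\Big(\frac{4kn}{s}\Big)^k.$$

The map $h(x)=f(x,e_1)$ on $S$ is uniform and independent of the revealed rows. So, except with probability at most $\frac2n(4k/d)^k$, some $y\in U$ has at least $k$ preimages under $h$. Each preimage contributes at least $2^{-c}/(\sqrt\rho\,n)$ to $p(y)$. By (3) and (4),
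$$H(\tilde E)\ \ge\ H(X|Y=y)\ \ge\ \log k-c-\log(2\rho).\tag{5}$$

**Choosing $k$:** Put $t=2(\log n)/d\ge2$ and $L=\log n/(2\log t)$. The right side of (1) equals $\log(L/2)-c-\log(2\rho)$. If $L<1$, this is negative and (1) is trivial.

Otherwise take $k=\lfloor L\rfloor\ge L/2$, so that (5) implies (1). Since $k\le\frac12\log n$, we have $(4k/d)^k\le t^L=\sqrt n$. The failure probability is thus at most $2/\sqrt n$.

**Deducing (2):** Let $u=\log\log n$. The condition on $n$ gives $u\ge1$ and $2/d\le(\log n)^r$, so $\log t\le(1+r)u$. Since $\log u\le u/2+1$, inequality (1) yields
$$H(\tilde E)\ \ge\ u/2-\log(1+r)-c-\log(16\rho).$$
As $H(\tilde E)\ge0$, we may multiply the right side by $1-\frac{1+r}{1+q}\in(0,1)$. ∎

## B Proof of Lemma 1

If $k>s$ the bound exceeds 1, so assume $k\le s$. Think of $h$ as placing the balls $S$ into $n$ bins. Let $\mathcal B$ be the set of placements in which every bin of $U$ has fewer than $k$ balls.

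Choose a placement $h\in\mathcal B$, a bin $y\in U$ and a set $T$ of $k$ balls. Put all the balls of $T$ in bin $y$, and call the new placement $h'$. We count the triples $(h,y,T)$ that can produce a given $h'$.

- The bin $y$ is determined. No other bin gained a ball, so $y$ is the only bin of $U$ with at least $k$ balls.
- That bin holds fewer than $2k$ balls, so there are at most $4^k$ choices for $T$.
- There are at most $n^k$ choices for the original positions of the balls of $T$, and these determine $h$.

There are $n^s$ placements $h'$ in all, so
$$|\mathcal B|\cdot|U|\cdot\binom sk\ \le\ n^s\,(4n)^k.$$
Since $\binom sk\ge(s/k)^k$, this is the required bound on $|\mathcal B|/n^s$. ∎

## C Proof of Theorem 2

Throughout, $n$ is sufficiently large in terms of $b$ and $d$. We use (3) and the state $e_1$ from Appendix A.

**Step 1. Choosing a plateau:** The interval $[b/(n\log n),1]$ is covered by at most $2\log n$ intervals $[\beta,2\beta]$ with $\beta\ge b/(n\log n)$. Hence, for one such $\beta$, the set $S=\{x:\beta\le p(x)\le2\beta\}$ has size at least $dn/(2\log n)$.

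**Step 2. Making the denominator small:** Define
$$\tau=\frac{8(1+c)}{n\log n},\qquad B_x=\{y:p(x,y)>\tau\}\ \ (x\notin S),\qquad U=[n]\setminus\bigcup_{x\notin S}B_x.$$
Every $y\in U$ satisfies
$$\max_xp(x,y)\le\max\{2\beta,\tau\}\le\beta(1+c)\max\{2,8/b\}.\tag{6}$$

We show that $U$ is usually large. Write $j_x=|B_x|$. The total mass is 1, so $\sum_xj_x\le1/\tau\le(n\log n)/8$.

Next, fix $x\notin S$ with $p(x)>0$. At most $\sqrt n$ values $y$ have $p(y|x)\ge n^{-1/2}$. Every other $y\in B_x$ has $\tau<p(y|x)<n^{-1/2}$, and so contributes at least $\frac\tau2\log n=4(1+c)/n$ to $H(Y|X=x)\le c$. Thus $j_x\le\sqrt n+n/4\le n/2$. States with $p(x)=0$ have $j_x=0$.

Now condition on the sizes $j_x$. The rows of $f$ are independent, and the law of each row is invariant under permuting the values of $Y$. So the sets $B_x$ are independent uniform subsets of $[n]$ of the given sizes. Using $1-z\ge4^{-z}$ on $[0,\frac12]$, the conditional mean of $|U|$ is
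$$\mu=n\prod_{x\notin S}\Big(1-\frac{j_x}{n}\Big)\ \ge\ n\cdot4^{-(\log n)/8}=n^{3/4}.$$

Two distinct values both avoid $B_x$ with probability $(1-\frac{j_x}{n})(1-\frac{j_x}{n-1})\le(1-\frac{j_x}{n})^2$. The events $\{y\in U\}$ therefore have nonpositive pairwise covariances, and the conditional variance of $|U|$ is at most $\mu$. By Chebyshev's inequality, $|U|\ge n^{3/4}/2$ except with probability at most $4n^{-3/4}$.

**Step 3. Making the numerator large:** Fix rows outside $S$ for which $|U|\ge n^{3/4}/2$, and take $k=\lfloor\log n/(8\log\log n)\rfloor$. Then $4kn/|S|\le(\log n)^2$, so $(4kn/|S|)^k\le n^{1/4}$.

Apply Lemma 1 to $h(x)=f(x,e_1)$ on $S$. Except with probability at most $2/\sqrt n$, some $y\in U$ has $p(y)\ge k\beta2^{-c}$. By (3) and (6),
$$H(\tilde E)\ \ge\ \log k-c-\log(1+c)-\log\max\{2,8/b\}.$$
Finally, $\log k=\log\log n-\log\log\log n-O(1)$, and the total failure probability is at most $4n^{-3/4}+2n^{-1/2}\le3/\sqrt n$. ∎
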